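# Negative Momentum Makes Nesterov FedAvg Communication-Optimal on Similar Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

We prove that FedAvg with Nesterov updates attains the optimal number of communication rounds when nothing is changed but its stepsizes and momenta. The setting is full participation, with $\mu$-strongly convex, $L$-smooth losses of Hessian dissimilarity $\delta$, and $\kappa=L/\mu$. With exact gradients and an odd number $E\ge3$ of steps per round, a periodic schedule reduces the error by a factor $\varepsilon$ in

$$
O\Big(\sqrt{1+\delta/\mu+\kappa/E}\;\log(2/\varepsilon)\Big)
$$

rounds, however far apart the local minimizers are. This is optimal among span-based methods when $\delta\ge\mu$ and $E\ge L/\delta$. The schedule has stepsizes in $[0,1/L]$, and most of its momenta are negative.

We also prove that the negative sign is needed. Suppose a fixed schedule has stepsizes in $[0,1/L]$ and nonnegative momenta of any size, and halves the error regardless of the distance between local minimizers. Then it takes $\Omega(\sqrt\kappa/\log\kappa)$ rounds, for every $E$ and even when $\delta=0$.

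The objective is $F=\sum_{k=1}^Np_kF_k$, where the weights $p_k\ge0$ sum to one. It has minimizer $w^*$ and minimum $F^*$. Starting from $y_0^k=w_0^k=w_0$, with $\mathcal I_E=\{E,2E,\dots\}$, the algorithm is

$$
\begin{aligned}
y_{t+1}^k&=w_t^k-\alpha_tg_{t,k},\\
w_{t+1}^k&=\begin{cases}y_{t+1}^k+\beta_t(y_{t+1}^k-y_t^k)&\text{if }t+1\notin\mathcal I_E,\\ \sum_{l=1}^Np_l\big[y_{t+1}^l+\beta_t(y_{t+1}^l-y_t^l)\big]&\text{if }t+1\in\mathcal I_E.\end{cases}
\end{aligned}\tag{1}
$$

After $R$ rounds, that is, $T=RE$ steps, all devices hold the same point $w_T$. Given the past, $g_{t,k}$ has mean $\nabla F_k(w_t^k)$ and variance at most $\sigma^2$. Gradients are not assumed bounded. The dissimilarity $\delta\in[0,L]$ is any number such that, for all $x,x'$,

$$
\sum_kp_k\|\nabla(F_k-F)(x)-\nabla(F_k-F)(x')\|^2\le\delta^2\|x-x'\|^2.\tag{2}
$$

Our question comes from a detail of (1): it averages $w$ but never $y$. The source note, which states an $O(1/T)$ rate for $\beta_t\le\alpha_t$ in the framework of Li et al. (2020), uses the identity $y_{t+1}^k-y_t^k=\beta_{t-1}(y_t^k-y_{t-1}^k)-\alpha_tg_{t,k}$. Just after a communication, this holds for the average but not for each device, because $w_t^k-y_t^k$ also records how device $k$ differs from the others. *Can this record cancel client drift while the same buffer carries the momentum?* The answer depends on the sign of $\beta_t$.

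The best published rate we know for (1) is the $O(1/(NT)+E^2/T^2)$ bound of Qu et al. (2023), which assumes bounded gradients. Methods that remove drift keep a separate correction vector, as in DANE (Shamir et al., 2014), SCAFFOLD (Karimireddy et al., 2020) and ProxSkip (Mishchenko et al., 2022). ProxSkip builds its correction from the displacement caused by averaging. FedInit (Sun et al., 2023) extrapolates away from a stale local iterate.

Arjevani and Shamir (2015) showed that span-based methods need $\Omega(\sqrt{\delta/\mu}\log(1/\varepsilon))$ rounds. Kovalev et al. (2022) attain this under a uniform version of (2), and Jiang et al. (2024) attain it under (2). Both methods use additional sequences, and their corrections come from exact gradients. Tovmasyan et al. (2026) allow stochastic corrections in SCAFFOLD, but their rates are not accelerated. Theorem 1 gives the accelerated rate inside (1), and it allows every gradient to be stochastic. Its proof uses the endpoint comparison and suffix averaging found in Tovmasyan et al., followed by Nesterov's potential argument.

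**Theorem 1.** *Let each $F_k$ be $\mu$-strongly convex and $L$-smooth, let (2) hold, and let $E=2K+1$ with $K\ge1$. Choose $0<\gamma\le\min\{K/L,\ 1/(4\delta),\ 1/(8\mu)\}$ and put*

$$
\alpha=\frac\gamma K,\qquad\theta=\frac1{1+\alpha\mu},\qquad q=2\theta-1,\qquad M=\frac{2\mu}{1-q^K},
$$

$$
\eta=\sqrt{\frac\mu{2M}},\qquad s=\frac{2(1-\eta)}{1-2\eta-2\eta^2},\qquad\beta=\frac{1-2\eta}{2+2\eta}.
$$

*Run (1) for an even number $R$ of rounds with the following pairs $(\alpha_t,\beta_t)$, where exponents denote repetition:*

$$
\begin{aligned}
\text{odd rounds:}&\quad(0,-s),\ \ (0,-1)^{2K-1},\ \ (\alpha,\theta-1);\\
\text{even rounds:}&\quad\big(0,\tfrac1{\alpha\mu}\big),\ \ (0,-1),\ \ \big[(\alpha,-1),(0,-\theta)\big]^{K-1},\ \ (0,\beta).
\end{aligned}
$$

*Replace the very last momentum by $0$. Let $\sigma_0^2\le\sigma^2$ bound the gradient variance at the last step of each odd round. Then*

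$$
\begin{aligned}
\mathbb EF(w_T)-F^*&\le2\,(F(w_0)-F^*)\,e^{-R\sqrt{\mu\gamma}/4}+2B\sqrt{\gamma/\mu},\\
B&=\sigma_0^2+\frac{1+\log K}{K}\,\sigma^2 .
\end{aligned}
$$

With exact gradients, the largest admissible $\gamma$ gives the round count stated at the start.

With stochastic gradients, use a minibatch of size $K$ at the single gradient step of each odd round, so that $\sigma_0^2=\sigma^2/K$. Take $\gamma=1/(8(\delta+\mu))$, and take $K\ge L\gamma$ large enough to make the noise term at most $\varepsilon/2$. The expected error then falls to $\varepsilon$ in $O\big(\sqrt{1+\delta/\mu}\,\log(2+(F(w_0)-F^*)/\varepsilon)\big)$ rounds, with $\tilde O\big(L/\sqrt{\mu(\delta+\mu)}+\sigma^2/(\mu\varepsilon)\big)$ samples per device.

Even $E\ge6$ is also covered, since the three steps $(0,-\frac12),(0,1),(0,-2)$ leave $(w,y)$ unchanged and can be placed at the start of each round. The optimality claim concerns rounds only. The noise term has no factor $1/N$, and we take order $L/\delta$ local steps per round where Jiang et al. take order $\sqrt{L/\delta}$.

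*Proof.* Write $h=\theta\alpha$, so that $1-\theta=h\mu$, $q=1-2h\mu$ and $1/h\ge L+\mu$. We have $1/M=h\sum_{i<K}q^i\le\gamma$. Also $q^{-K}\ge1+2\gamma\mu$, which gives $M\le2\mu+1/\gamma\le5/(4\gamma)$. Consequently

$$
M\ge4\delta,\qquad\tfrac12\sqrt{\mu\gamma}\le\eta\le\tfrac14,\qquad0<s\le4.\tag{3}
$$

**First we compute the effect of two consecutive rounds.** At the start of an odd round, let $u$ be the common value of $w^k$, and let $x=\sum_kp_ky^k$. All expectations are conditional on this moment until the last paragraph of the proof. Set

$$
b=u-s(u-x).
$$

The step $(0,-s)$ produces $(w,y)=(b^k,u)$, where $b^k=u-s(u-y^k)$ has weighted mean $b$. A step $(0,-1)$ exchanges $w$ and $y$. After an odd number of exchanges, $(w,y)=(u,b^k)$.

Let $g_k$ be the gradient now drawn at $u$. Put $\bar g=\sum_kp_kg_k$ and $c_k=g_k-\bar g$. The step $(\alpha,\theta-1)$ ends with a communication and leaves

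$$
y^k=u-\alpha g_k,\qquad w^k=z_1:=\theta(u-\alpha\bar g)+(1-\theta)b.
$$

Since $1/(\alpha\mu)=\theta/(1-\theta)$, the first two steps of the even round give

$$
w^k=z_1,\qquad y^k=\frac{z_1-\theta(u-\alpha g_k)}{1-\theta}=b+\frac{c_k}\mu.
$$

The buffer now has both roles. Its mean $b$ carries the momentum, and its deviation from the mean is the drift correction.

The two steps $(\alpha,-1),(0,-\theta)$ send $(w,y)$ to $(\theta(w-\alpha g)+(1-\theta)y,\ y)$, where $g$ is drawn at $w$. Device $k$ therefore computes

$$
z_{j+1}^k=z_j^k-h\big(\nabla\phi_k(z_j^k)+\xi_j^k\big),\qquad\phi_k(z)=F_k(z)-\langle c_k,z\rangle+\frac\mu2\|z-b\|^2,\tag{4}
$$

for $1\le j<K$, where $\xi_j^k$ is the gradient noise. With $z_0^k=u$ and $\xi_0^k=g_k-\nabla F_k(u)$, equation (4) holds for $j=0$ too. Because $\sum_kp_kc_k=0$, the closing step $(0,\beta)$ makes the new values of $x$ and $u$ equal to

$$
x^+=\sum_kp_kz_K^k,\qquad u^+=x^++\beta(x^+-b).\tag{5}
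$$

**Next we bound the progress of the local steps.** Each $\phi_k$ is $2\mu$-strongly convex and $(1/h)$-smooth. Add the smoothness inequality between $z_j^k$ and $z_{j+1}^k$ to the strong convexity inequality between $z_j^k$ and an arbitrary $v$. Substituting (4) gives

$$
\phi_k(z_{j+1}^k)-\phi_k(v)\le\frac{q\|z_j^k-v\|^2-\|z_{j+1}^k-v\|^2}{2h}-\langle\xi_j^k,z_{j+1}^k-v\rangle.\tag{6}
$$

If $j\ge1$ and $v$ is determined before step $j$, the last term contributes at most $h\sigma^2$ in expectation. If $j=0$ and $v$ is fixed, its average over $k$ is $-\langle\bar\xi_0,z_1-v\rangle$, where $\bar\xi_0=\sum_kp_k\xi_0^k$. This has expectation $h\,\mathbb E\|\bar\xi_0\|^2\le h\sigma^2$.

Let $f_j=\mathbb E\sum_kp_k\phi_k(z_j^k)$, and let $A_i$ be the mean of $f_{K-i+1},\dots,f_K$. We compare $f_K$ with these means by the argument of Shamir and Zhang (2013). For $1\le i<K$, summing (6) over $j\ge K-i$ with $v=z_{K-i}^k$ gives $A_i\le f_{K-i}+h\sigma^2$. Since $(i+1)A_{i+1}=iA_i+f_{K-i}$, it follows that $A_i\le A_{i+1}+h\sigma^2/(i+1)$. Hence

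$$
f_K\le A_i+h\sigma^2\log K\qquad(1\le i\le K).
$$

The weights $Mhq^{K-1-j}$, for $0\le j<K$, increase and sum to one. The corresponding weighted mean of the $f_{j+1}$ is thus a convex combination of the $A_i$. Sum (6) with these weights and a fixed $v$, and use $Mq^K=M-2\mu$. With $V=\sum_kp_k\|z_K^k-x^+\|^2$, we obtain

$$
f_K\le F(v)+\frac\mu2\|v-b\|^2+\frac{M-2\mu}2\|u-v\|^2-\frac M2\,\mathbb E\big[\|x^+-v\|^2+V\big]+h\sigma^2(1+\log K).\tag{7}
$$

For a lower bound on $f_K$, use convexity of $\phi_k$ at $x^+$. Gradient terms common to all devices drop out, because $\sum_kp_k(z_K^k-x^+)=0$. Writing $d=u-x^+$,

$$
\begin{aligned}
\sum_kp_k\phi_k(z_K^k)&-F(x^+)-\frac\mu2\|x^+-b\|^2\\
&\ge\sum_kp_k\big\langle\nabla(F_k-F)(x^+)-\nabla(F_k-F)(u)-\xi_0^k,\ z_K^k-x^+\big\rangle\\
&\ge-\frac1M\Big(\delta^2\|d\|^2+\sum_kp_k\|\xi_0^k\|^2\Big)-\frac M2V.
\end{aligned}
$$

The last line uses (2) and Young's inequality. When we combine this with (7), the terms in $V$ cancel. Put

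$$
e=\mu(u-b),\qquad D=Md-e.
$$

Expanding the squares around $u$, and using $\delta^2/M\le M/8$, $1/M\le\gamma$ and $h\le\gamma/K$, we get

$$
\mathbb EF(x^+)-F(v)\le\mathbb E\Big[\langle D,u-v\rangle+\langle e,d\rangle-\frac{3M}8\|d\|^2\Big]-\frac\mu2\|u-v\|^2+\gamma B.
$$

Moreover,

$$
\langle e,d\rangle-\frac{3M}8\|d\|^2=\frac{-3\|D\|^2+2\langle D,e\rangle+5\|e\|^2}{8M}\le\frac{3\|e\|^2-\|D\|^2}{4M},
$$

so that

$$
\mathbb EF(x^+)-F(v)\le\mathbb E\Big[\langle D,u-v\rangle-\frac{\|D\|^2}{4M}\Big]-\frac\mu2\|u-v\|^2+\frac{3\|e\|^2}{4M}+\gamma B.\tag{8}
$$

**Finally we show that a potential contracts.** Define

$$
m=u+\frac{u-x}\eta,\qquad\Phi=F(x)-F^*+\frac\mu2\|m-w^*\|^2,
$$

and define $m^+$ and $\Phi^+$ in the same way from $x^+$ and $u^+$. By (5), $m^+=b+(x^+-b)/(2\eta)$. The choice of $s$ says that $(\frac1{2\eta}-1-\eta)(u-b)=(1-\eta)(m-u)$. Together with $\eta M/\mu=1/(2\eta)$, this gives

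$$
m^+=(1-\eta)m+\eta u-\frac\eta\mu D.
$$

Since $\eta\big[(1-\eta)m+\eta u-w^*\big]=u-(1-\eta)x-\eta w^*$, we have

$$
\begin{aligned}
\frac\mu2\|m^+-w^*\|^2={}&\frac\mu2\Big[(1-\eta)\|m-w^*\|^2+\eta\|u-w^*\|^2-\eta(1-\eta)\|m-u\|^2\Big]\\
&-\langle D,\ u-(1-\eta)x-\eta w^*\rangle+\frac{\|D\|^2}{4M}.
\end{aligned}
$$

Take expectations, and add $1-\eta$ times (8) at $v=x$ and $\eta$ times (8) at $v=w^*$. Every term containing $D$ cancels. As $e=\mu s\eta(m-u)$, what remains implies

$$
\mathbb E\Phi^+\le(1-\eta)\Phi-\frac{\mu\eta}2\big(1-\eta-3s^2\eta^3\big)\|m-u\|^2+\gamma B.
$$

By (3), $3s^2\eta^3\le\frac34\le1-\eta$, so $\mathbb E\Phi^+\le(1-\eta)\Phi+\gamma B$.

Initially $x=u=m=w_0$, so $\Phi\le2(F(w_0)-F^*)$. After $R/2$ pairs of rounds,

$$
\mathbb E\Phi\le2(F(w_0)-F^*)e^{-\eta R/2}+\gamma B/\eta.
$$

The last momentum is zero, so $w_T$ equals the last $x^+$. The lower bound on $\eta$ in (3) finishes the proof. □

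When $\delta=0$ and $K\ge\kappa/8$, Theorem 1 halves the error in 16 rounds with exact gradients, for every $\kappa$. The next theorem shows that nonnegative momenta cannot do so. For $E=1$, recursion (1) includes Nesterov's method, which halves the error in $O(\sqrt\kappa)$ rounds. Under the hypotheses below, local steps therefore save at most a logarithmic factor.

Li et al. (2020) showed that FedAvg with a constant stepsize can converge to the wrong point. Here the stepsizes and momenta may change at every step. The hard function is a smoothed Nemirovski chain, as in Guzmán and Nemirovski (2015). It is cut off far from the origin by a radial term, a device also used by Diakonikolas and Guzmán (2019).

**Theorem 2.** *Fix $\mu,L,E,R$ and a deterministic schedule with $0\le\alpha_t\le1/L$ and $\beta_t\ge0$. Consider two devices of equal weight with losses $F_{1,2}=f\pm\langle c,\cdot\rangle$, so that $\delta=0$. Suppose that (1) with exact gradients satisfies*

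$$
F(w_T)-F^*\le\tfrac12\,(F(w_0)-F^*)
$$

*in every dimension, for all $w_0$ and $c$, and for every $\mu$-strongly convex, $L$-smooth $f$. Then*

$$
R\ge\frac{\lfloor\sqrt\kappa/8\rfloor}{13+3\log_2\kappa}.
$$

The guarantee is required to be uniform in $c$, as it is in Theorem 1. The theorem says nothing about error bounds that grow with the distance between local minimizers.

*Proof.* We may assume $\kappa\ge64$ and rescale so that $L=4$. Then $\mu\le1/16$ and $\alpha_t\le1/4$. Call step $t$ *active* if $\alpha_t\ne0$. Notation from the previous proof is not carried over.

**First we constrain the active steps using a run that starts at the optimum.** In dimension one, take $w_0=0$, $c=1$ and $f(w)=aw^2/2$ with $a\in(\mu,4)$. Then $w_t^1=-w_t^2=W_t(a)$ for a polynomial $W_t$. We claim that

$$
W_t\equiv0\quad\text{at every active step }t.\tag{9}
$$

Perturb the loss to $f'(w)=aw+\tau\psi(w)$, where $\psi$ is smooth and compactly supported, with $\psi(0)=0$. For small $|\tau|$ this loss is admissible and is minimized at $w_0=0$. The guarantee then forces $w_T=0$.

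Let $\dot y_t,\dot w_t$ be the derivatives of the device averages with respect to $\tau$ at $\tau=0$. Communication preserves the averages, so

$$
\begin{aligned}
\dot y_{t+1}&=(1-\alpha_ta)\dot w_t-\frac{\alpha_t}2\big[\psi(W_t)+\psi(-W_t)\big],\\
\dot w_{t+1}&=(1+\beta_t)\dot y_{t+1}-\beta_t\dot y_t.
\end{aligned}
$$

Let the polynomial $Q_t(a)$ be the response of $\dot w_T$ to a unit added to $\dot y_{t+1}$. Then

$$
\sum_{t<T}\alpha_tQ_t(a)\big[\psi(W_t(a))+\psi(-W_t(a))\big]=0.\tag{10}
$$

The degree of $Q_t$ is exactly the number of active steps after $t$. To see this, follow the response through $i$ further active steps, after which its degree is at most $i$. Let $(Y,Z)$ be the coefficients of $(-a)^i$ in $(\dot y,\dot w)$. They start at $(1,1+\beta_t)$. An inactive step $l$ changes them to $(Z,\ Z+\beta_l(Z-Y))$. An active step $l$ raises $i$ by one and changes them to $(\alpha_lZ,\ (1+\beta_l)\alpha_lZ)$. **Since $\beta_l\ge0$**, both changes preserve $Z\ge Y>0$.

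Suppose (9) fails at an active step $t_*$. Let $J$ be the set of active $t$ with $W_t\equiv\pm W_{t_*}$. The polynomial $Q=\sum_{t\in J}\alpha_tQ_t$ is nonzero, because its summands have distinct degrees. Choose $a$ such that $Q(a)\ne0$, $W_{t_*}(a)\ne0$, and $W_t(a)\ne\pm W_{t_*}(a)$ for all active $t\notin J$. Choose $\psi$ equal to $1$ at $W_{t_*}(a)$ and supported sufficiently close to that point. Then (10) reads $Q(a)=0$, a contradiction. This proves (9).

**Next we turn (9) into a recursion that holds for every loss.** Fix a round, with active steps $t_1<\dots<t_m$. For one device, let $a_j$, $x_j$, $g_j$ and $v_j$ denote $\alpha_t$, $w_t$, the gradient and $w_t-y_t$ at $t=t_j$. No averaging occurs between these steps, so for $j<m$,

$$
d_j:=x_{j+1}-x_j=-a_jg_j+S_j(v_j-a_jg_j),\qquad v_{j+1}=P_j(v_j-a_jg_j),\tag{11}
$$

where

$$
P_j=\beta_{t_j}\cdots\beta_{t_{j+1}-1},\qquad S_j=\sum_{t=t_j}^{t_{j+1}-1}\beta_{t_j}\cdots\beta_t\ \ge\ P_j\ \ge\ 0.
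$$

By (9), device 1 in the quadratic problem has $x_j=0$ and $g_j=1$ for all $j$. On that trajectory, (11) gives $S_j(v_j-a_j)=a_j$. Thus $S_j>0$ and $v_{j+1}=P_ja_j/S_j$. For $j\le m-2$, put $b_j=S_{j+1}P_j/S_j$. We obtain

$$
b_ja_j=(1+S_{j+1})a_{j+1},\qquad0<b_j\le S_{j+1}.
$$

These relations involve only the schedule. They imply $a_{j+1}/a_j\le b_j/(1+b_j)\le\sqrt{b_j}/2$.

On an arbitrary trajectory, (11) gives $v_{j+1}=P_j(d_j+a_jg_j)/S_j$. Substituting this into the formula for $d_{j+1}$, we conclude that for $j\le m-2$,

$$
d_{j+1}=b_j\big[d_j-a_j(g_{j+1}-g_j)\big],\qquad b_j\ge4\,(a_{j+1}/a_j)^2.\tag{12}
$$

**Now we construct the hard problem.** Take $c=0$, $w_0=0$ and dimension $n=\lfloor\sqrt\kappa/8\rfloor$, so that $16\mu n^2\le1$. Both devices follow the same trajectory. Write $x[i]$ for the $i$-th coordinate of $x$, and $\mathcal V_\ell$ for the span of the first $\ell$ coordinate vectors. Define

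$$
\begin{aligned}
\chi(z)&=\max\Big\{\|z\|^2-\frac2{\mu^2},\ \max_{1\le i\le n}\big(z[i]-2i+2\big)\Big\},\\
f(x)&=\min_z\Big\{\chi(z)+\frac12\|z-x\|^2\Big\}+\frac\mu2\|x\|^2.
\end{aligned}
$$

The first term of $f$ is a Moreau envelope, so $f$ is $\mu$-strongly convex and $2$-smooth. If $z$ attains the minimum, then

$$
\nabla f(x)=x-z+\mu x,\qquad z[i]=\frac{x[i]-\lambda_i}{1+2\lambda_0}.
$$

Here $(\lambda_0,\dots,\lambda_n)$ is a probability vector supported on the pieces of $\chi$ that are maximal at $z$, and index $0$ refers to the quadratic piece. We need three properties.

(a) *If $x\in\mathcal V_\ell$ with $\ell<n$, then $\nabla f(x)\in\mathcal V_{\ell+1}$. If also $\ell\ge1$ and $\nabla f(x)\notin\mathcal V_\ell$, then $x[\ell]\le-1$.* For $i>\ell$ we have $z[i]\in[-1,0]$. Each piece $i\ge\ell+2$ is therefore smaller than piece $\ell+1$, which gives $\lambda_i=z[i]=0$. If $\nabla f(x)\notin\mathcal V_\ell$, then $\lambda_{\ell+1}>0$. Comparing pieces $\ell$ and $\ell+1$ gives $z[\ell]\le-2$, and hence $x[\ell]\le-1$.

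(b) *Let $r=6/\mu$ and $h=\frac23+\mu$. Then $\rho(x)=\nabla f(x)-hx$ vanishes for $\|x\|\ge r$, and $\|\rho\|\le2r$ everywhere.* For $\|x\|\ge r$, the quadratic piece is maximal at $x/3$, so $z=x/3$. The bound follows because $\rho(x)=x/3-z$ is $2$-Lipschitz.

(c) *No point of $\mathcal V_{n-1}$ halves the initial error.* We have $f(0)\le0$. Evaluating $\chi+\frac\mu2\|\cdot\|^2$ at the vector with all coordinates equal to $-1/(\mu n)$ gives $F^*\le-1/(2\mu n)\le-8n$. On $\mathcal V_{n-1}$, piece $n$ alone gives $f>-2n$. Hence $f-F^*>\frac34(f(0)-F^*)$ there.

Let $\ell$ be the smallest index such that all gradients from past active steps lie in $\mathcal V_\ell$. The iterates then lie in $\mathcal V_\ell$ as well. Call an active step a *discovery* if it increases $\ell$. By (a), each discovery increases $\ell$ by one. By (b), it takes place in the open ball of radius $r$. By (c), there must be $n$ discoveries.

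**It remains to bound the number of discoveries in one round.** Suppose a round has discoveries at indices $j_1<\dots<j_\nu$, with $\nu\ge4$.

We first show that

$$
\|d_j\|\le4r\qquad(j_1\le j<j_\nu).\tag{13}
$$

Let $x_i$ and $x_l$ be consecutive visits to the open ball of radius $r$, with $l\ge i+2$. By (12) and (b), each of $d_{i+1},\dots,d_{l-1}$ is a positive multiple of $x_{i+1}+e$, where

$$
e=-x_i+\frac{a_i}{1-a_ih}\rho(x_i),\qquad\|e\|\le2r.
$$

If $\|x_{i+1}\|>2r$, the norm increases along the ray from $x_{i+1}$ in this direction, which contradicts $\|x_l\|<r$. So $\|x_{i+1}\|\le2r$, and the points up to $x_l$ lie on the segment from $x_{i+1}$ to $x_l$. All points between the first and last discoveries thus have norm at most $2r$, which proves (13).

We next show that the stepsizes decay geometrically. Since $a_j\|g_{j+1}-g_j\|\le\frac12\|d_j\|$, equation (12) shows that $\|d_j\|/a_j^2$ at least doubles with each index. Therefore, for $l<j<m$,

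$$
\|d_l\|\le2^{l-j}\,\frac{\|d_j\|}{16a_j^2}.
$$

The coordinate discovered at $j_1$ is zero at $x_{j_1}$ and, by (a), at most $-1$ at $x_{j_2}$. Hence $\sum_{j_1\le l<j_2}\|d_l\|\ge1$. Summing the last display over these $l$ and using (13) gives

$$
a_j\le\tfrac12\sqrt r\;2^{-(j-j_2)/2}\qquad(j_2\le j<j_\nu).\tag{14}
$$

On the other hand, the path must turn between discoveries, and small stepsizes cannot turn it enough. Put $j=j_{\nu-1}$, $j'=j_\nu$ and $A=\sum_{l=j-1}^{j'-2}a_l$. Set $\hat d_{j-1}=d_{j-1}$ and $\hat d_l=d_l/(b_{j-1}\cdots b_{l-1})$ for $j\le l<j'$. By (12), $\|\hat d_{l+1}-\hat d_l\|\le2a_l\|\hat d_l\|$, so

$$
\|\hat d_l-d_{j-1}\|\le\omega\|d_{j-1}\|\quad(j\le l<j'),\qquad\omega=\exp(2A)-1.
$$

Since the $b_l$ are positive, it follows that $x_{j'}-x_j=C(d_{j-1}+e')$ for some $C>0$ and some $e'$ with $\|e'\|\le\omega\|d_{j-1}\|$.

The coordinate discovered at $j$ vanishes in $x_j$ and in $d_{j-1}$, and it is at most $-1$ in $x_{j'}$. Also, $x_j$ and $x_{j'}$ have norm less than $r$. These two facts give

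$$
1\le\omega\,C\|d_{j-1}\|,\qquad(1-\omega)\,C\|d_{j-1}\|\le2r.
$$

Hence $\omega\ge1/(2r+1)$, and $A=\frac12\log(1+\omega)\ge1/(5r)$.

Finally, $j-1\ge j_2+\nu-4$, so summing (14) gives $A\le2\sqrt r\,2^{-(\nu-4)/2}$. Comparing the two bounds on $A$ and using $r=3\kappa/2$, we get

$$
\nu\le4+\log_2(100r^3)\le13+3\log_2\kappa.
$$

The $R$ rounds contain $n$ discoveries in all, which proves the theorem. □
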